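# Error Exponents for Remote Estimation of Many Decoupled Unstable Plants with Multi-packet Reception

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transmission power allocation for the remote estimation of $N$ independent unstable plants whose sensors interfere on a Rayleigh fading channel, with fading unknown to the transmitters. The plants belong to finitely many classes, one packet reveals the unstable part of a plant, and each link used alone is reliable enough for the most unstable plant. The minimum mean error under a mean power budget then grows exponentially in $N$. When the plants have the same spectral radius, we determine the exponent for every budget. It is the larger of a throughput term and a risk term, both defined on a single time slot, and an explicit two-mode policy approaches it. For unequal spectral radii the same terms give bounds, which coincide for small budgets. We then compare receivers. Without Successive Interference Cancellation (SIC), no choice of powers divides the exponent of a lossless orthogonal channel by more than an explicit constant, about $1.15$ for reception threshold $0.75$. With SIC and optimized power levels, the exponent is divided by $(b+o(1))\ln\Gamma/\ln\ln\Gamma$ as the budget-to-noise ratio $\Gamma$ grows, where $b$ is an explicit integer determined by the threshold.

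## 1 Introduction

A wireless access point in a factory may have to track hundreds of dynamical systems. The theory of estimation over lossy links [2], [3] and over shared channels [4] tells us when the mean error is finite. For unstable plants this is only part of the question. Each additional plant lengthens the wait of the others, so the error grows exponentially with their number. The rate of this growth decides how many plants one receiver can serve.

Multi-packet reception is a natural way to lower this rate. Pezzutto, Schenato and Dey [1], following [5], formulated power allocation for interfering sensors as a Markov decision process, for receivers with and without SIC. They gave conditions for the existence of an optimal stationary policy and described the one-step-ahead policy for decoupled systems. Their simulations with two sensors suggest that the receivers perform alike when power is scarce, that multi-packet reception without SIC adds little, and that SIC can add a great deal.

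Larger networks have since been treated by approximate dynamic programming [6] and by reinforcement learning [7], the latter together with stability conditions. Related problems have been studied for the age of information [8], [9] and, with orthogonal access, for exponential costs of inter-delivery times [10]. To our knowledge, these works do not determine how the optimal estimation error grows with the network, nor how much a given receiver can reduce it. In the communication literature, the number of packets decoded by SIC has been analysed for randomly located transmitters [11] and for equal mean received powers [12], [13]. Here we need its maximum over all power allocations.

We address these questions for the decoupled systems of [1], under the two assumptions stated in Sec. 2. Our contributions are the following.

(i) For plants with a common spectral radius and possibly different channel gains, we find the exact exponent of the optimal error as a function of the power budget. For unequal radii we give bounds that are equal for small budgets and whose ratio tends to one for slow plants. The converse covers all causal policies, and the achieving policy has parameters that do not depend on $N$.

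(ii) We show that, without SIC, the gain in the exponent over a lossless orthogonal channel is bounded by a constant that depends only on the reception threshold.

(iii) We show that, with SIC and freely chosen power levels, this gain is unbounded and grows as $b\ln\Gamma/\ln\ln\Gamma$, with the exact constant $b$.

Several tools come from elsewhere. The risk term is related to effective capacity [14]. Drift arguments are a standard route to large-deviation optimality in queues [15], and our projection rule is in the spirit of [16]. Switching modes at a backlog threshold to save power goes back at least to [17].

Sec. 2 presents the model and Sec. 3 bounds what each receiver can decode in one slot. Sec. 4 treats the allocation problem, Sec. 5 compares the receivers, and Sec. 6 gives an example. Proofs are in the appendices.

## 2 Problem formulation

### 2.1 System model

There are $N$ plants, each with one sensor, divided into $L$ classes. Class $c$ has $N_c$ members, with $N_c/N\to\nu_c>0$. The number of classes and their parameters are fixed as $N$ grows. A plant $i$ of class $c$ obeys

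$$x_i(k+1)=A_cx_i(k)+w_i(k),\qquad y_i(k)=C_cx_i(k)+v_i(k).$$

The noises are white and Gaussian, with covariances $Q_c\ge0$ and $R_c>0$. The initial state is Gaussian, with a covariance that depends only on $c$. All these variables are independent.

In slot $k=1,2,\dots$ the sensor may transmit $y_i(k)$. The estimator runs the Kalman filter with intermittent observations [2], with prediction covariance $P_i(k|k-1)$. The age $\tau_i(k)\ge1$ is the time since the last delivery before slot $k$, where slot $0$ counts as a delivery.

**Assumption 1.** For every class, the spectral radius $\rho(A_c)$ exceeds one, $(A_c,\sqrt{Q_c})$ is reachable, and $C_c$ is injective on the invariant subspace of $A_c$ associated with the eigenvalues of modulus at least one.

The last condition holds for any detectable plant with a single such eigenvalue, counted with multiplicity, such as the pendulum of [1]. Define

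$$a_c=2\ln\rho(A_c),\quad a=\max_ca_c,\quad h=(a_1\nu_1,\dots,a_L\nu_L)',\quad \bar h=\sum_ch_c .$$

**Lemma 1.** *Under Assumption 1 there is $\kappa_0>0$, and for every $\eta>0$ there is $\kappa_\eta$, such that for every arrival pattern and every sensor $i$ of class $c$*

$$\kappa_0e^{a_c\tau_i(k)}\le \mathrm{Tr}\,P_i(k|k-1)\le \kappa_\eta e^{(1+\eta)a_c\tau_i(k)}.$$

**Proof.** See Appendix A.

The plants enter our analysis only through this lemma. It also holds, with detectability in place of injectivity, for sensors that transmit local Kalman estimates as in [4].

### 2.2 Channel model

A sensor of class $c$ has channel gain $s_c>0$. Its power $P^{\rm tx}_i(k)$ lies in a finite set $\mathcal P_c$ that contains $0$ and has maximum $P_{c,\max}>0$. We normalize received powers by the noise power $\sigma^2$. Given the transmitted powers, the received powers $X_i$ are exponential with means

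$$\omega_i=s_cP_i^{\rm tx}/\sigma^2 ,$$

independently across sensors and slots. Powers are chosen before the fading is realized.

### 2.3 Receiver model

Let $\alpha>0$ be the reception threshold. We consider three schemes.

- The *simple receiver* decodes packet $i$ if $X_i>\alpha(1+\sum_{j\ne i}X_j)$.
- *Orthogonal access* uses the same receiver but allows at most one transmitter per slot.
- The *SIC receiver* decodes packet $i$ if this packet and all stronger ones satisfy

$$X_i>\alpha\Big(1+\sum_{j:\,X_j<X_i}X_j\Big).\tag{1}$$

A lone packet of class $c$ sent with power $P$ arrives with probability $p_c(P)=e^{-\alpha\sigma^2/(s_cP)}$. Interference can only lower this probability. Let $p_c=p_c(P_{c,\max})$.

**Assumption 2.** For every class, $e^{a}(1-p_c)<1$.

**Remark 1.** When all $a_c$ are equal, Assumption 2 is necessary for a finite mean error. Indeed, under any policy $\mathbf P(\tau_i(k)\ge j)\ge(1-p_c)^{j-1}$ for $j\le k$. Hence $\mathbb E\,e^{a\tau_i(k)}\ge(1-e^{-a})\sum_{j=1}^ke^{aj}(1-p_c)^{j-1}$, which diverges if the assumption fails for class $c$.

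## 3 Channel characterization

We first bound the number of packets decoded in one slot, for any number of transmitters. Let

$$G(\alpha)=\frac{1+\alpha}{e\ln(1+\alpha)}\ \text{ if }\alpha<1,\qquad G(\alpha)=1\ \text{ if }\alpha\ge1 .$$

**Proposition 2.** *(i) For any means $\omega_i$, the simple receiver decodes on average at most $G(\alpha)$ packets.*

*(ii) If the means take at most $M$ distinct positive values, the SIC receiver decodes on average at most $\kappa(\alpha)M$ packets, where $\kappa(\alpha)=\max_{n\in\mathbb N}n^2(1+\alpha)^{1-n}$.*

**Proof.** See Appendix A.

The first bound is nearly attained. With the simple receiver and vanishing noise, $n$ transmitters with equal means deliver on average $n(1+\alpha)^{1-n}$ packets. For $\alpha=0.75$ and $n=2$ this is $1.143$, while $G(0.75)\approx1.150$.

For SIC with unrestricted levels, let $m=\lceil1/\alpha\rceil$ and

$$b(\alpha)=\begin{cases}m(m+1)/2&\text{if }1/\alpha\text{ is not an integer},\\ m(m+3)/2&\text{if }1/\alpha\text{ is an integer}.\end{cases}$$

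**Theorem 3.** *Let $D^*(\Gamma)$ be the supremum of the mean number of packets decoded by SIC, over all finite sets of transmitters with means $\omega_i\le\Gamma$. For fixed $\alpha$ and $\Gamma\to\infty$,*

$$D^*(\Gamma)=(b(\alpha)+o(1))\frac{\ln\Gamma}{\ln\ln\Gamma}.$$

*Moreover, fix $\varepsilon\in(0,1)$ and let $n=\lfloor(1-\varepsilon)b(\alpha)\ln\Gamma/\ln\ln\Gamma\rfloor$. If $n$ transmitters have the means $\Gamma^{1/n},\Gamma^{2/n},\dots,\Gamma$, then all are decoded with probability tending to one.*

**Proof.** See Appendix A.

Without fading, a geometric ladder of powers with a suitable constant ratio delivers a number of packets of order $\ln\Gamma$. With fading, $m+1$ packets that land close together stop the decoding of all weaker ones. The ratio must therefore grow with the length of the ladder, which costs the factor $\ln\ln\Gamma$.

## 4 Optimal power allocation: large networks

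A policy $U$ chooses the powers from the past arrivals and a private random seed. We consider the long-run averages plotted in [1],

$$J(U)=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_i\mathbb E\,\mathrm{Tr}P_i(k|k-1),\qquad W(U)=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_i\mathbb E\,P_i^{\rm tx}(k).$$

For a budget $\bar P>0$, let $J_N^*=\inf\{J(U):W(U)\le\bar P\}$. Denote by $\underline E$ and $\overline E$ the lower and upper limits of $N^{-1}\ln J_N^*$ as $N\to\infty$.

A *profile* $u$ is a finite list of transmitters, each specified by a class and a nonzero power of that class. It may be empty, and under orthogonal access it has at most one entry. Let $|u|$ be its total power, let $D(u)\in\mathbb N^L$ count the decoded packets of each class, and let $d(u)=\mathbb E D(u)$. A *mixture* $f$ is a finitely supported distribution on profiles.

Define the *throughput exponent*

$$E_T=\inf\Big\{t>0:\ t\sum_uf_ud(u)\ge h\ \text{ and }\ \sum_uf_u|u|\le\bar P\ \text{ for some mixture }f\Big\}$$

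and the *risk exponent*

$$E_R=\frac1a\max_{\theta\in\Theta}\theta'h,\qquad \Theta=\big\{\theta\in\mathbb R_+^L:\ \mathbb E\,e^{-\theta'D(u)}\ge e^{-a}\ \text{ for all }u\big\}.$$

We have $0<E_T<\infty$, because nonzero powers are bounded away from zero and lone transmissions can succeed. The set $\Theta$ is closed. Under Assumption 2 it is also bounded, since lone transmissions impose

$$1-p_c+p_ce^{-\theta_c}\ge e^{-a}.\tag{2}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold. Consider any of the three schemes and any budget $\bar P>0$.*

*(i) If all classes have the same spectral radius, then*

$$\lim_{N\to\infty}\frac1N\ln J_N^*=\max\{E_T,E_R\}.$$

*(ii) For arbitrary spectral radii, $E_T\le\underline E\le\overline E\le\max\{E_T,E_R\}$. The first inequality does not require Assumption 2.*

**Proof.** See Appendix B.

The two terms describe different obstacles. To keep its error near $e^{Nt}$, a sensor of class $c$ must be heard every $Nt/a_c$ slots. The class then needs $h_c/t$ packets per slot, which gives $E_T$. The term $E_R$ does not depend on the budget and comes from rare stretches of bad fading. With a single class, $E_R=\inf_u\theta(u)$, where $\theta(u)$ solves

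$$\rho(A)^2\,\mathbb E\,e^{-\theta(u)D(u)}=1\tag{3}$$

and $\theta(u)=\infty$ if there is no solution. Thus the whole distribution of the number of decoded packets matters, and not just its mean.

The main step towards the upper bound is a fast rule for hearing a given set of sensors. Let $\psi(z)=\max_{\theta\in\Theta}\theta'z$.

**Lemma 5.** *Let Assumption 2 hold and let $\varepsilon>0$. There exist $a'>a$ with $e^{a'}(1-p_c)<1$ for all $c$, constants $\kappa_1$ and $n_0$, and a finite set of profiles with the following property. Suppose every class has at least $n_0$ sensors, and $z_c$ sensors of class $c$ are marked as pending. Then a rule using only these profiles delivers a packet from every pending sensor in a time $\xi$ such that*

$$\mathbb E\,e^{a'\xi}\le\kappa_1e^{\psi(z)+\varepsilon\|z\|_1}.$$

**Proof.** See Appendix B.

The policy works in blocks. Its parameters are a mixture $f$ and positive numbers $t_0,B,\Delta,\bar Y$, none of which depends on $N$. Each block marks as pending the next $z_c=\lceil Bh_c\rceil$ sensors of every class, in cyclic order, and ends when all have been heard and the steps of its mode are complete. The positions of a profile go first to pending sensors and then to other sensors of the same class. There are two modes.

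- *Economy mode.* Draw profiles independently from $f$ for $\lceil Bt_0\rceil$ slots. Then serve the remaining pending sensors one at a time at maximum power.
- *Rescue mode.* Apply the rule of Lemma 5.

If block $j$ lasts $\xi_j$ slots, the accumulated delay is

$$Y_j=(Y_{j-1}+\xi_j-\Delta)^+,\qquad Y_0=0.\tag{4}$$

Block $j$ uses economy mode if $Y_{j-1}\le\bar Y$ and rescue mode otherwise. Rescue blocks are rare and cost almost no power on average. This is why the two obstacles combine through a maximum.

**Corollary 6.** *Let Assumptions 1 and 2 hold, with arbitrary spectral radii.*

*(i) Let $e_c=\min_{P\in\mathcal P_c\setminus\{0\}}P/p_c(P)$. For all sufficiently small $\bar P$, the three schemes have the same exponent $\underline E=\overline E=\sum_ce_ch_c/\bar P$.*

*(ii) Fix the channel, the budget and the fractions $\nu_c$, and multiply all $a_c$ by a common factor tending to zero. Then the ratio of the two bounds in Theorem 4(ii) tends to one.*

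**Proof.** See Appendix B.

## 5 Comparison of the receivers

Orthogonal access delivers at most one packet per slot, so $\underline E\ge\bar h$. If $\bar P\ge\max_cP_{c,\max}$ and $\sigma^2\to0$, then both $E_T$ and $E_R$ tend to $\bar h$. Hence $\bar h$ is the exponent of a lossless orthogonal channel, and we use it as the reference.

**Theorem 7.** *Let Assumption 1 hold, with arbitrary spectral radii.*

*(i) With the simple receiver, $\underline E\ge\bar h/G(\alpha)$ for all gains, power sets, noise levels and budgets. If $\alpha\ge1$, then $J_N^*$ is the same as under orthogonal access for every $N$.*

*(ii) With SIC and at most $M$ nonzero levels per class, $\underline E\ge\bar h/(\kappa(\alpha)LM)$.*

*(iii) With SIC, fix the plants, the gains and $\alpha$, and let $\Gamma=\bar P/\sigma^2\to\infty$. The infima of $\underline E$ and of $\overline E$ over all finite power sets both equal*

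$$(1+o(1))\,\frac{\bar h}{b(\alpha)}\,\frac{\ln\ln\Gamma}{\ln\Gamma}.$$

*This value is reached with power levels that do not exceed $\bar P$.*

**Proof.** See Appendix C.

An unbounded gain therefore requires both SIC and a growing number of power levels. Together with Corollary 6(i), this gives large-network counterparts of the three observations of [1] recalled in the introduction.

## 6 Numerical example

Consider $N$ copies of the pendulum of [1], for which $a\approx0.140$. Take $\alpha=0.75$, $s=1$, $\sigma^2=0.1$ and $\mathcal P=\{0,1\}$, so that $p=e^{-0.075}$.

For two transmitters, the formulas of [1, Sec. 3] give $\mathbb ED=2p/(1+\alpha)$ and $\mathbf P(D=2)=\frac{1-\alpha}{1+\alpha}p^{2/(1-\alpha)}$ with the simple receiver. With SIC, $\mathbf P(D=0)$ is unchanged and $\mathbf P(D=1)=2p(1-p^{1+\alpha})/(1+\alpha)$. Solving (3) gives the following rounded values.

| Profile | $\mathbf P(D=0)$ | $\mathbf P(D=1)$ | $\mathbf P(D=2)$ | $\theta(u)$ |
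|---|---|---|---|---|
| One transmitter | 0.072 | 0.928 | 0 | 0.152 |
| Two, simple receiver | 0.018 | 0.903 | 0.078 | 0.133 |
| Two, SIC | 0.018 | 0.130 | 0.851 | 0.077 |

Three or more transmitters do not help the simple receiver, since then $d(u)\le0.91$ and Jensen's inequality gives $\theta(u)\ge a/d(u)>0.15$.

For $\bar P\le0.99$, all schemes have exponent $0.151/\bar P$. For $\bar P\ge2$, the exponent is $0.152$ with orthogonal access, $0.133$ with the simple receiver, and at most $0.077$ with SIC. On the exponential scale, SIC thus reduces the error to roughly its square root, or less. By Theorem 7(i), no power levels or budget can bring the simple receiver below $0.121$.

## 7 Conclusions

Under Assumptions 1 and 2, we have found the exact trade-off between error exponent and mean power for large networks of decoupled plants with a common spectral radius. For arbitrary radii, the gain over a lossless orthogonal channel is bounded without SIC and grows as $b(\alpha)\ln\Gamma/\ln\ln\Gamma$ with SIC and optimized levels. The latter law is asymptotic, and Theorem 4 is the appropriate tool at moderate $\Gamma$. We have not determined the exponent for unequal radii when $E_T<E_R$, and we have not treated coupled plants.

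## Appendix A. Proofs of Secs. 2 and 3

### Proof of Lemma 1

Drop the indices of the matrices and write $\tau=\tau_i(k)$. Then

$$P(k|k-1)=A^\tau P(k-\tau|k-\tau)A'^\tau+\sum_{j=0}^{\tau-1}A^jQA'^j .$$

Let $\zeta$ be a unit left eigenvector for an eigenvalue of modulus $\rho(A)$. Reachability gives $\zeta^*Q\zeta>0$, and the trace is at least $e^{a_c(\tau-1)}\zeta^*Q\zeta$.

Since $\|A^j\|^2=O(e^{(1+\eta)a_cj})$, the upper bound follows if $P(k|k)$ is uniformly bounded at deliveries. Fix an arrival pattern. Write $x=x^u+x^s$, with $x^u$ in the subspace of Assumption 1 and $x^s$ in the stable invariant subspace. Choose a matrix $F$ with $FCx^u=x^u$ for all $x^u$. The estimate $Fy(k)$ has error $F(Cx^s+v)-x^s$, whose covariance is bounded in $k$. The Kalman filter does at least as well. ∎

### Proof of Proposition 2

(i) Packet $i$ is decoded with probability $e^{-\alpha/\omega_i}q_i$, where

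$$q_i=\mathbf P\Big(X_i>\alpha\sum_{j\ne i}X_j\Big)=\prod_{j\ne i}(1+\alpha\omega_j/\omega_i)^{-1}.\tag{5}$$

It suffices to show that $S=\sum_iq_i\le G(\alpha)$. For $\alpha\ge1$ the events in (5) are disjoint, so $S\le1$.

Let $\alpha<1$. Put $\beta=\ln(1+\alpha)$, $s=(\ln2)/\beta>1$, $\pi_i=q_i/S$ and $H=-\sum_i\pi_i\ln\pi_i$. Introduce

$$\phi(x,y)=x\ln\frac{x+y}{x}+y\ln\frac{x+y}{y}=\int_0^\infty(1-e^{-tx})(1-e^{-ty})\frac{dt}{t^2}.$$

The two expressions agree because both vanish on the axes and have mixed derivative $1/(x+y)$.

The function $y\mapsto\phi(1,e^y)$ is convex, since its derivative $e^y\ln(1+e^{-y})$ is increasing. Homogeneity and Jensen's inequality give

$$\sum_i\phi(\pi_i,e^{-H})=\sum_i\pi_i\phi(1,e^{-H}/\pi_i)\ge\phi(1,1)=2\ln2 .$$

The Cauchy–Schwarz inequality, applied to the integral, then yields

$$\sum_{i,j}\phi(\pi_i,\pi_j)\ge\frac{(2\ln2)^2}{\phi(e^{-H},e^{-H})}=2e^H\ln2.\tag{6}$$

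Next, $y\mapsto\ln((1+e^y)^s-1)$ is convex. Indeed, its derivative is $s(1-w)/(1-w^s)$ with $w=1/(1+e^y)$, and this decreases in $w$ because $w^s$ is convex. Hence, for $t>0$,

$$\big((1+\alpha t)^s-1\big)\big((1+\alpha/t)^s-1\big)\ge\big((1+\alpha)^s-1\big)^2=1 .$$

Equivalently, $(1+\alpha t)^{-s}+(1+\alpha/t)^{-s}\le1$. By Gibbs' inequality,

$$\pi_i\ln(1+\alpha t)+\pi_j\ln(1+\alpha/t)\ge\phi(\pi_i,\pi_j)/s .$$

Take $t=\omega_j/\omega_i$, sum over all ordered pairs including $i=j$, and use (6). This gives $\sum_{i,j}\pi_i\ln(1+\alpha\omega_j/\omega_i)\ge\beta e^H$. Therefore

$$\ln S=H+\sum_i\pi_i\ln q_i\le H+\beta-\beta e^H\le\beta-\ln\beta-1=\ln G(\alpha).$$

(ii) Consider a group of $n$ transmitters with equal means. If any is decoded, the strongest of the group satisfies (1), so it exceeds $\alpha$ times the sum of the other $n-1$. By (5), this has probability at most $n(1+\alpha)^{1-n}$. The group thus contributes at most $\kappa(\alpha)$ packets on average. ∎

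### Proof of Theorem 3

Write $\ell=\ln\Gamma$ and $b=b(\alpha)$. The positive constants $\kappa_2,\dots,\kappa_5$ depend only on $\alpha$. Ties between received powers have probability zero and are ignored.

**Achievability.** Let $r=\Gamma^{1/n}$ and $\omega_j=r^{n+1-j}$ for $j=1,\dots,n$. Then $r^b\ge\ell^{1/(1-\varepsilon)}$, so $r\to\infty$. Put $\Lambda=2\ln n$. Outside an event of probability at most $1/n+2/\sqrt r$, we have $\sqrt r<X_j\le\Lambda\omega_j$ for all $j$. We work on the complement of this event, where

$$1+\sum_{l>j}X_l\le2\Lambda\omega_j/r\qquad\text{for all }j\le n .$$

Suppose a packet of received power $x$ violates (1). Let $j_1<\dots<j_q$ be the indices of the packets with power at most $x$, including this one. Then

$$(1+1/\alpha)x\le1+\sum_{l=1}^qX_{j_l}.$$

Let $\eta=1+1/\alpha-m\in(0,1]$. If $q\le m$, then $\eta x\le1$, contradicting $x>\sqrt r$ for large $\Gamma$. So $j=j_{m+1}$ exists, and

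$$\eta x+\sum_{l=1}^m(x-X_{j_l})\le X_j+2\Lambda\omega_j/r.\tag{7}$$

If $1/\alpha$ is not an integer, (7) gives $X_{j_l}\le x\le2\Lambda\omega_j/\eta$ for $l\le m$. If $1/\alpha$ is an integer, then $\eta=1$, and (7) gives $|X_{j_l}-X_j|\le2\Lambda\omega_j/r$ for $l\le m$.

Set $\chi=0$ in the first case and $\chi=1$ in the second. In both cases, each of $X_{j_1},\dots,X_{j_m}$ lies in an interval that is determined by $X_j$ and has length at most $\kappa_2\Lambda\omega_jr^{-\chi}$. The density of $X_{j_l}$ is at most $r^{-(j-j_l)}/\omega_j$. A union bound over the indices shows that this has probability at most

$$n(\kappa_2\Lambda r^{-\chi})^m\sum_{1\le i_1<\dots<i_m}r^{-(i_1+\dots+i_m)}\le n(2\kappa_2\Lambda)^mr^{-b}.$$

The right side tends to zero, because $n\le b\ell$ and $r^b\ge\ell^{1/(1-\varepsilon)}$.

**Converse.** Consider arbitrary means $\Gamma\ge\omega_1\ge\omega_2\ge\cdots$.

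*Step 1: few packets are decoded above their mean.* We claim that for every $v>0$, the mean number of decoded packets with $\omega_i\le v<X_i$ is at most $\kappa_3$.

Let $\mathcal V=\{j:\omega_j\le v\}$, $V=\sum_{j\in\mathcal V}\omega_j/v$, and $Z_i=\sum_{j\in\mathcal V\setminus\{i\}}X_j\mathbf 1\{X_j\le v\}$. A packet counted in the claim has $X_i>\max\{v,\alpha Z_i\}\ge(v+\alpha Z_i)/2$. This has probability at most

$$e^{-v/(2\omega_i)}\,\mathbb E\,e^{-\alpha Z_i/(2v)}\le\frac{\omega_i}{v}\,\mathbb E\,e^{-\alpha Z_i/(2v)}.$$

Each $X_j$ lies in $[\omega_j/2,\omega_j]$ with probability $e^{-1/2}-e^{-1}$. The last expectation is therefore a product whose $j$-th factor is at most

$$1-(e^{-1/2}-e^{-1})\big(1-e^{-\alpha\omega_j/(4v)}\big)\le e^{-\kappa_4\omega_j/v}.$$

Summing over $i\in\mathcal V$ gives at most $Ve^{-\kappa_4(V-1)}$, which is bounded in $V$. This proves the claim.

Now fix $\varepsilon\in(0,1)$, and set $n'=\lceil(1+\varepsilon)b\ell/\ln\ell\rceil$ and $n=n'+m+1$. We show that the mean number of decoded packets is at most $n+\kappa_3+o(1)$, uniformly in the means. This is clear if there are at most $n$ transmitters. Since decoded packets have $X_i>\alpha$, it follows from Step 1 with $v=\alpha$ if $\omega_n\le\alpha$. Assume from now on that $\omega_n>\alpha$.

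*Step 2: blocking events.* For $m+2\le j\le n$ we define an event $\mathcal B_j$ that depends only on $X_{j-m-1},\dots,X_j$.

If $1/\alpha$ is not an integer, then $\alpha m>1$. Let $I=\{1,\dots,m\}$, and let $\mathcal B_j$ be the event that $X_{j-m},\dots,X_j$ all lie in $[\omega_j,\alpha m\omega_j]$. The strongest of these packets is at most $\alpha$ times the sum of the other $m$.

If $\alpha=1/m$, let $I=\{2,\dots,m+1\}$, and let $\mathcal B_j$ be the event

$$X_j\in[\omega_j/2,\omega_j],\quad X_{j-1}\in[\omega_{j-1},2\omega_{j-1}],\quad X_{j-i}-X_{j-1}\in[0,\alpha\omega_j/2]\ \text{ for all } i\in I.$$

The strongest of these $m+2$ packets has power at most $\alpha(mX_{j-1}+\omega_j/2)$. This is at most $\alpha$ times the sum of the others.

In both cases, on $\mathcal B_j$ a packet of power at least $\omega_n$ violates (1). Hence no packet with $X_i\le\omega_n$ is decoded. Moreover $\sum_{i\in I}i=b$. Each variable is confined to an interval lying below a constant multiple of its mean, where its density is at least a constant divided by that mean. Consequently

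$$\mathbf P(\mathcal B_j)\ge\kappa_5\prod_{i\in I}\frac{\omega_j}{\omega_{j-i}}.$$

*Step 3: some blocking event occurs.* By telescoping, $\sum_j\ln(\omega_{j-i}/\omega_j)\le i\ln(\Gamma/\alpha)$ for each $i\in I$. The inequality of arithmetic and geometric means gives, for large $\Gamma$,

$$\sum_j\mathbf P(\mathcal B_j)\ge\kappa_5n'\exp\Big(-\frac{b\ln(\Gamma/\alpha)}{n'}\Big)\ge\frac{\kappa_5}{2}\,n'\ell^{-1/(1+\varepsilon)}\ge\ell^{\varepsilon/3}.$$

Events whose indices are congruent modulo $m+2$ are independent. Taking the residue class with the largest sum, we find that no $\mathcal B_j$ occurs with probability at most $\exp(-\ell^{\varepsilon/3}/(m+2))$.

*Step 4: counting.* At most $n$ decoded packets have index $i\le n$. By Step 1, those with $i>n$ and $X_i>\omega_n$ contribute at most $\kappa_3$ on average. The remaining ones have $X_i\le\omega_n\le\Gamma$ and exist only if no $\mathcal B_j$ occurs.

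By (1) and induction, the $q$-th weakest decoded packet has power greater than $\alpha(1+\alpha)^{q-1}$. There are thus $O(\ell)$ remaining packets, and by Step 3 their mean number is $o(1)$. Letting $\varepsilon\to0$ in both parts completes the proof. ∎

## Appendix B. Proofs of Sec. 4

### Proof of Lemma 5

Let $\mathcal H=\mathrm{conv}(\Theta)+[0,\varepsilon]^L$. This set is compact and convex. Like $\Theta$, it is preserved when any coordinate is multiplied by a number in $[0,1]$.

Let $\mathcal G$ be the compact set of points $g\in\mathcal H$ that maximize $g'v$ over $\mathcal H$ for some unit vector $v\ge0$. Such a point satisfies $g'v=\psi(v)+\varepsilon\|v\|_1>\psi(v)$, so $g\notin\Theta$. By compactness there are $\delta>0$ and finitely many profiles such that, for each $g\in\mathcal G$, one of them, denoted $u(g)$, satisfies

$$\mathbb E\,e^{-g'D(u(g))}\le e^{-a-2\delta}.\tag{8}$$

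Decrease $\delta$ so that $a'=a+\delta$ satisfies $e^{a'}(1-p_c)<1$ for all $c$. Let $n_0\ge1$ bound the number of transmitters in these profiles. Put $\beta=n_0^2/\delta$ and

$$\Phi(x)=\max_{\theta\in\mathcal H}\big(\theta'x-\tfrac\beta2\|\theta\|^2\big)\ge0,\qquad x\in\mathbb R^L .$$

The maximizer $g(x)$ is the Euclidean projection of $x/\beta$ onto $\mathcal H$. It is the gradient of $\Phi$ and is $1/\beta$-Lipschitz. Also $\Phi(x^+)=\Phi(x)$, because $\theta_c$ can be set to zero wherever $x_c\le0$. Thus, for $\|D\|\le n_0$,

$$\Phi((x-D)^+)\le\Phi(x)-g(x)'D+\delta.\tag{9}$$

If $x\ge0$, then $g(x)\le x/\beta$, since otherwise lowering a coordinate would give a closer point of $\mathcal H$. If in addition $x\notin\beta\mathcal H$, then $x/\beta-g(x)$ is a nonzero nonnegative outward normal at $g(x)$. Hence $g(x)\in\mathcal G$.

The rule is as follows. Let $q_c$ be the current number of pending sensors of class $c$, and let $x_c=(q_c-n_0)^+$. While $x\notin\beta\mathcal H$, use the profile $u(g(x))$, assigning its positions to pending sensors first.

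If $q_c\ge n_0$, all transmitters of class $c$ are pending. If $q_c<n_0$, then $x_c$ stays at zero. In both cases the next value of $x_c$ is $(x_c-D_c)^+$. By (8) and (9), $e^{a't+\Phi(x(t))}$ is a supermartingale up to the time $\xi'$ at which this phase ends. Since $\Phi\ge0$, optional stopping and monotone convergence give

$$\mathbb E\,e^{a'\xi'}\le e^{\Phi(x(0))}\le e^{\psi(z)+\varepsilon\|z\|_1}.$$

At time $\xi'$ the number of pending sensors is bounded independently of $z$. Serve them one at a time at maximum power. Each takes a geometric time with a finite exponential moment of order $a'$, and together they contribute the factor $\kappa_1$. ∎

### Proof of Theorem 4

**The bound $\underline E\ge E_T$.** Fix $N$ and a policy with $W(U)\le\bar P$. Only finitely many profiles can occur. Along a subsequence of horizons $K$, their expected frequencies converge to a mixture $f$ with mean power at most $\bar P$. Let $\bar d=\sum_uf_ud(u)$. By the definition of $E_T$, some class has $\bar d_c\le h_c/E_T$.

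For each sensor of this class, split the slots $1,\dots,K$ into runs that end at a delivery or at $K$. The lengths of all runs sum to $N_cK$, and their number is at most $N_c$ plus the number of deliveries. By Lemma 1, for any $\lambda\ge0$ a run of length $l$ costs at least

$$\kappa_0e^{a_cl}\ge\kappa_0e^\lambda(a_cl-\lambda).$$

Summing, taking expectations and passing to the limit gives $J(U)\ge\kappa_0e^\lambda(a_cN_c-\lambda\bar d_c)$.

Choose $\lambda=(1-\varepsilon)NE_T$ with $\varepsilon\in(0,1)$. The last factor is at least $a_cN_c-(1-\varepsilon)Nh_c$, which exceeds one for large $N$, whatever the policy. Hence $\underline E\ge(1-\varepsilon)E_T$. Assumption 2 was not used.

**The bound $\underline E\ge E_R$ for equal radii.** Fix a policy and $\theta\in\Theta$, and let $\lambda=\sum_c\theta_cN_c$. For $s\ge0$, let $\zeta_s$ be the number of slots after slot $s$ until every sensor has been heard at least once. Let the vector $S_t$ count, by class, the packets decoded in slots $s+1,\dots,s+t$.

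By the definition of $\Theta$, the process $e^{at-\theta'S_t}$ is a submartingale. Stopping it at $\min\{\zeta_s,t\}$ gives

$$1\le e^{-\lambda}\,\mathbb E\big[e^{a\zeta_s}\mathbf 1\{\zeta_s\le t\}\big]+e^{at}\,\mathbf P(\zeta_s>t).$$

Let $t_1=\lceil e^\lambda\rceil$ and $\Sigma_s=\sum_{j=1}^{t_1}e^{aj}\mathbf P(\zeta_s\ge j)$. Averaging over $t=1,\dots,t_1$ gives $1\le e^{-\lambda}\Sigma_s+\Sigma_s/t_1$, so $\Sigma_s\ge e^\lambda/2$.

Let $\tau(k)=\max_i\tau_i(k)$. The event $\zeta_s\ge j$ implies $\tau(s+j)\ge j$. Summing over $s=0,\dots,K-t_1$, we obtain

$$(K-t_1+1)\frac{e^\lambda}{2}\le\sum_{k=1}^K\mathbb E\sum_{j=1}^{\tau(k)}e^{aj}\le\frac1{1-e^{-a}}\sum_{k=1}^K\mathbb E\,e^{a\tau(k)}.$$

By Lemma 1, $J(U)\ge\kappa_0(1-e^{-a})e^\lambda/2$. Since $\lambda/N\to\theta'h/a$, the bound follows.

**The bound $\overline E\le\max\{E_T,E_R\}$.** Fix $\varepsilon>0$ and take $a'$ from Lemma 5. There are a mixture $f$ and a number $t_0\le E_T+\varepsilon$ with

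$$t_0\sum_uf_ud(u)\ge h,\qquad \bar P_1:=\sum_uf_u|u|<\bar P .$$

The strict inequality is obtained by giving a small extra weight to the empty profile. We analyse the policy of Sec. 4 with $\Delta=B(\max\{E_T,E_R\}+2\varepsilon)$. We take $N$ large enough for every block and profile to be filled. All bounds on a block hold conditionally on the past and are independent of $N$.

*Choice of $B$.* Let $n_1$ bound the number of transmitters in the profiles of $f$. Let $S_c$ be the number of packets of class $c$ decoded in the first $\lceil Bt_0\rceil$ slots of an economy block. It is a sum of bounded independent variables, with mean at least $Bh_c$ and variance $O(B)$.

If at least $n_1$ sensors of the class are still pending after these slots, then all its transmitters were pending when they transmitted. So at most $n_1+(z_c-S_c)^+$ remain in any case, and this has mean $O(\sqrt B)$. An economy block thus has mean length $Bt_0+O(\sqrt B)$ and mean energy $\lceil Bt_0\rceil\bar P_1+O(\sqrt B)$.

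For a rescue block, Lemma 5 and $\bar h\le a<a'$ give

$$\ln\mathbb E\,e^{a'\xi}\le B(aE_R+\varepsilon\bar h)+O(1)\le a'B(E_R+\varepsilon)+O(1).$$

We can therefore fix $B$ and $\bar P_2<\bar P$ such that:

- economy blocks have $\mathbb E\xi\le\Delta-1$ and mean energy at most $\lceil Bt_0\rceil\bar P_2$;
- rescue blocks have $\mathbb E\,e^{a'(\xi-\Delta)}\le e^{-a'}$, and hence also $\mathbb E\xi\le\Delta-1$.

In both modes $\mathbb E\,e^{a'\xi}$ is bounded, since $e^{a'}(1-p_c)<1$. Let $V$ bound $\mathbb E(\xi-\Delta)^2$ and the mean energy of a block in both modes. It does not depend on $\bar Y$.

*Power.* From (4), $\mathbb EY_j^2\le\mathbb EY_{j-1}^2-2\,\mathbb EY_{j-1}+V$. Thus $\sum_{j=1}^K\mathbb EY_{j-1}\le KV/2$. By Markov's inequality, the first $K$ blocks include on average at most $KV/(2\bar Y)$ rescue blocks.

At most $K$ blocks start in the first $K$ slots, and at most $K/\lceil Bt_0\rceil+1$ of them are economy blocks. The starting time and mode of a block are determined by the past. Consequently

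$$W(U)\le\bar P_2+V^2/(2\bar Y).$$

Fix $\bar Y$ so that the right side is at most $\bar P$.

*Error.* Separating the two modes in (4) gives $\mathbb E\,e^{a'Y_j}\le e^{-a'}\,\mathbb E\,e^{a'Y_{j-1}}+\kappa_6$ for a constant $\kappa_6$. Hence $\mathbb E\,e^{a'Y_j}$ is bounded uniformly in $j$ and $N$. Also by (4), any $l$ consecutive blocks ending with block $j$ last at most $l\Delta+Y_j$ slots.

Every sensor of class $c$ is heard in any $l_c=\lceil N_c/z_c\rceil$ consecutive blocks. Its age during block $j$ is therefore at most $(l_c+1)\Delta+Y_j$. This includes the initial blocks, since slot $0$ counts as a delivery.

Choose $\eta>0$ with $(1+\eta)a<a'$. By Lemma 1, the expected total error over block $j$ is at most

$$N\kappa_\eta\,\mathbb E\big[(\Delta+Y_j)e^{(1+\eta)aY_j}\big]\,\max_ce^{(1+\eta)a_c(l_c+1)\Delta}.$$

The expectation is uniformly bounded, and the first $K$ slots lie within the first $K$ blocks. Moreover, $a_c(l_c+1)/N\to h_c/z_c\le1/B$. We conclude that

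$$\overline E\le(1+\eta)\Delta/B=(1+\eta)\big(\max\{E_T,E_R\}+2\varepsilon\big).$$

Let $\eta\to0$ and then $\varepsilon\to0$. The three bounds together prove (i) and (ii). ∎

### Proof of Corollary 6

(i) A packet sent with power $P$ is decoded with probability at most $p_c(P)$. Hence $\sum_ce_cd_c(u)\le|u|$ for every profile, and $E_T\ge t:=\sum_ce_ch_c/\bar P$.

Let $P_c^*$ attain $e_c$. Use a lone transmitter of class $c$ and power $P_c^*$ with frequency $h_c/(t\,p_c(P_c^*))$, and stay idle otherwise. For small $\bar P$ these frequencies sum to less than one. The resulting mixture has mean power $\bar P$ and delivery rates $h/t$, so $E_T=t$. Finally, $t\ge E_R$ for small $\bar P$, and Theorem 4(ii) applies.

(ii) Take a mixture that is feasible in the definition of $E_T$ for some $t\le(1+\varepsilon)E_T$. Scaling $h$ scales $t$ and $E_T$ equally, so the same mixture works for every scaling factor.

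By (2), every $\theta\in\Theta$ is $O(a)$. For the finitely many profiles of the mixture, the inequality $e^{-x}\le1-x+x^2/2$ then gives $\theta'd(u)\le a+O(a^2)$. Hence $E_R\le t(1+O(a))$, and $\varepsilon$ is arbitrary. ∎

## Appendix C. Proofs of Sec. 5

### Proof of Theorem 7

Suppose every mixture within the budget delivers on average at most $\bar D$ packets per slot. Summing coordinates in the definition of $E_T$ and using Theorem 4(ii) gives

$$\underline E\ge E_T\ge\bar h/\bar D.\tag{10}$$

With Proposition 2, this proves the inequalities in (i) and (ii).

For $\alpha\ge1$, the simple receiver decodes at most one packet, and the numbers $q_i$ in (5) sum to at most one. Replace each action of a policy by the following orthogonal one: sensor $i$ transmits alone, at its prescribed power, with probability $q_i$, and nobody transmits otherwise. The conditional law of the arrivals is unchanged, and the mean power does not increase. Conversely, every orthogonal policy is available to the simple receiver. Thus the optimal costs are equal, which completes (i).

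For the lower bound in (iii), fix $\varepsilon>0$ and let $\varphi(x)=(1+\varepsilon)b(\alpha)\ln x/\ln\ln x$. By Theorem 3, there is $\Gamma_0$ such that $\varphi$ is increasing, concave and at least $D^*$ on $[\Gamma_0,\infty)$. With $s_{\max}=\max_cs_c$, every profile satisfies

$$\sum_cd_c(u)\le\varphi\big(\Gamma_0+s_{\max}|u|/\sigma^2\big).$$

By Jensen's inequality, (10) holds with $\bar D=\varphi(\Gamma_0+s_{\max}\Gamma)$ for all power sets. This quantity is asymptotic to $\varphi(\Gamma)$.

For the upper bound, let $\Gamma_1=\Gamma\min_cs_c/2$. Take the ladder $\omega_1,\dots,\omega_n$ of Theorem 3 for $\Gamma_1$, and let $\delta\to0$ be the probability that some packet of the ladder is lost. Set

$$\mathcal P_c=\{0\}\cup\{\sigma^2\omega_j/s_c:\ 1\le j\le n\}.$$

Assumption 2 holds for large $\Gamma$. Let $u_c$ be the profile with one sensor of class $c$ on each level. Once the ratio of the ladder exceeds two, its total power is at most $2\sigma^2\Gamma_1/s_c\le\bar P$.

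Mixing the profiles $u_c$ with weights $h_c/\bar h$ gives $E_T\le\bar h/((1-\delta)n)$. Every $\theta\in\Theta$ satisfies $e^{-a}\le\delta+e^{-n\theta_c}$. Hence $\theta_c\le(a+o(1))/n$ and $E_R\le(1+o(1))\bar h/n$. Theorem 4(ii) now gives $\overline E\le(1+o(1))\bar h/n$.

Since $n\sim(1-\varepsilon)b(\alpha)\ln\Gamma/\ln\ln\Gamma$, letting $\varepsilon\to0$ in both bounds completes the proof. ∎
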